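# A weight bound for pruning by isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margot showed that a branch-and-cut for a symmetric (0, 1) program, branching always on the free variable of smallest index, still finds the optimal value when isomorphism pruning, 0-setting and isomorphism inequalities are added to it. We derive the validity of all these operations from one chain of inequalities. The cuts may be used in the subtree where they are generated, or globally if the search is depth-first and takes the 1-branch first. Given a Schreier-Sims table, and with 0-setting as the only way of setting variables, we also give a common proof for Margot's three backtracking procedures, with two small corrections to their pseudocode. Finally, the same chain proves the known versions of pruning and orbital fixing that allow any choice of branching variable.

**Key words.** branch-and-cut – isomorphism pruning – orbital fixing – symmetry

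## 1. Introduction

Put $I^n=\{1,\dots,n\}$, and identify a subset of $I^n$ with its characteristic vector. The problem to be solved is

$$\min\{c^Tx \mid Ax\ge b,\ x\in\{0,1\}^n\}. \tag{1}$$

It comes with a group $G$ of permutations of $I^n$ that preserve feasibility and the objective value. The sets $g(S)$, $g\in G$, are the *images* of $S$. Every image of an optimal solution is optimal, so a search may discard optimal solutions as long as it keeps one of them.

Margot [7] does this by pruning nodes, by setting variables to 0 under two different rules, and by adding cuts. His main result is that these operations, used together, preserve the optimal value. It is stated in Lemmas 2 and 3 and at the start of Section 5 of [7], and we collect these statements in Theorem 1.

The proof in [7] has several stages. Lexicographic minimality is shown to survive deletion of the largest element, as in Read's orderly generation [11]. This gives a subtree property, and then the validity of pruning. For 0-setting, two enumeration trees are compared at an offending node closest to the root. The cuts are treated afterwards.

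The simplest later treatment known to us is that of van Doornmalen and Hojny [3], which builds on Ostrowski [9] and allows more general branching. They show that pruning and orbital fixing are implied by lexicographic constraints. Pruning is handled by a monotonicity argument [3, Lemma 5]. Fixing needs a second argument, in which a minimal counterexample locates the first difference between a solution and its image [3, Lemma 6].

We use one argument for all the operations, and we never locate that difference. Read a set as a binary number, called its weight. The sets in a node have an obvious upper bound on their weight. Each operation discards only supersets of some set $J$, and an image of $J$ alone already exceeds the bound. Hence the heaviest set of an orbit is never discarded. No hereditary property, comparison of trees or minimal counterexample is needed.

The ingredients are not new. Keeping the lexicographically extreme solution is the lex-leader method of Crawford et al. [1], binary weights are used by Friedman [5], and for pruning alone our argument is essentially that of [3, Lemma 5]. The contribution is the reduction of both setting rules and of the local and global cuts to that same step.

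Section 2 contains the whole proof of Theorem 1 and uses no outside result. Sections 3 and 4 treat the backtracking procedures that carry out the operations (Propositions 3–5 of [7]). Section 5 applies the argument to other branching rules.

Some notation remains to be fixed. We write $stab(S)=\{g\in G\mid g(S)=S\}$, $orb(i,K)=\{g(i)\mid g\in K\}$ for a subgroup $K$ of $G$, and $S\cup i$ for $S\cup\{i\}$. Permutations are composed from right to left. The *first difference* of two distinct sets is the smallest index lying in exactly one of them. The *weight* of $S$ is

$$w(S)=\sum_{i\in S}2^{\,n-i}.$$

Thus $S\subseteq T$ implies $w(S)\le w(T)$, and the heavier of two distinct sets is the one containing their first difference.

## 2. Pruning, setting, and cutting

Write $S\prec T$ if the first difference of $S$ and $T$ lies in $S$ and is smaller than some element of $T$. Equivalently, the increasing lists of $S$ and $T$ disagree at a position present in both, and $S$ has the smaller entry at the first such position. On sets of equal size this is the lexicographic order. The *representative* of an orbit is its least set in this order, that is, its heaviest set.

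At any moment in the processing of a node, let $F$ be the set of variables fixed to 1 by branching, and let $Z$ be the set of variables fixed or set to 0. The other variables are *free*. Let $r$ be the smallest free index, with $r=n+1$ if there is none. The node *contains* the sets $X$ with $F\subseteq X$ and $X\cap Z=\emptyset$.

*Minimum index branching* (MIB) creates a 0-son and a 1-son by fixing $x_r$. Under MIB, every index already branched on is smaller than $r$.

The operations of [7] are the following four rules.

- **(IP)** If $F$ is not a representative, prune the node.
- **(S1)** If the node was created by fixing $x_f=0$, set $x_j=0$ for all free $j\in orb(f,stab(F))$.
- **(S2)** If $r\le n$ and $F\cup r$ is not a representative, set $x_j=0$ for all free $j\in orb(r,stab(F))$.
- **(IC)** If some image $S$ of a set $J$ satisfies $S\prec F$, add the *isomorphism inequality* $\sum_{j\in J}x_j\le |J|-1$.

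A *0-setting* consists of S1, where it applies, followed by S2 as often as possible. Since $\prec$ is transitive, the image in IC may always be taken to be the representative of $J$.

*Remark 1.* In [7], a proper initial segment of $T$ also counts as smaller than $T$. This has no effect on representatives, and hence none on IP, S1 or S2. In IC that case must be excluded. For trivial $G$ and $F=\{1,2\}$ it would allow the cut $x_1\le0$, emptying a node that may hold the only optimal solution. All cuts produced by the separation procedure of [7] satisfy IC as stated here (Proposition 3). □

The rest of the branch-and-cut is standard. Any other cut is valid for the feasible sets that are contained in the node where it is used and satisfy the isomorphism inequalities available there. Apart from IP, a node is closed only if its LP is infeasible, or if a recorded feasible solution is at least as good as every (0, 1) point of its LP.

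**Theorem 1.** *Consider a branch-and-cut for (1) using MIB and any of the rules IP, S1, S2 and IC. An isomorphism inequality may be used in the subtree where it is generated. If the search is depth-first and always takes the 1-son first, it may be used for the whole remaining search. Then:*

*(i) a representative contained in a node is not discarded there by pruning under IP, by S1 or S2, or by an isomorphism inequality;*

*(ii) the branch-and-cut returns the optimal value of (1), or reports correctly that (1) is infeasible;*

*(iii) the nodes whose set $F$ is a representative form a subtree containing the root, whether or not IP is applied.*

*Proof.* (i): At the moment a rule is applied, put $U=F\cup\{r,\dots,n\}$. The rule discards only supersets of the set $J$ in the table below (one set for each $j$ in S1 and S2). The last column gives an image of $J$.

| Rule | $J$ | Image $g(J)$ |
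|---|---|---|
| IP | $F$ | a set $\prec F$ |
| S1 | $F\cup j$ | $F\cup f$ |
| S2 | $F\cup j$ | a set $\prec F\cup r$ |
| IC | $J$ | a set $\prec F$ |

For S2 we have used that $F\cup j$ and $F\cup r$ lie in the same orbit. In each row, the first difference of $g(J)$ and $F$ lies in $g(J)$ and is smaller than $r$. For S1 this difference is $f$, and in the other rows the claim is the definition of $\prec$. As $U$ and $F$ agree below $r$, we get $w(g(J))>w(U)$. So every $X\supseteq J$ with $w(X)\le w(U)$ satisfies

$$w(g(X))\ \ge\ w(g(J))\ >\ w(U)\ \ge\ w(X), \tag{2}$$

and is not a representative.

The hypothesis $w(X)\le w(U)$ holds for the sets contained in the node or its descendants, since they are subsets of $U$. In the depth-first case it also holds for a set $X$ contained in any other later node. Indeed, if the paths to the two nodes part at a branching on $x_q$, then $U$ and $X$ agree below $q$, and $q\in U\setminus X$.

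(ii): Only feasible solutions are recorded, so we may assume that (1) is feasible. Let $X$ be the representative of an optimal solution. Starting at the root, move always to the son containing $X$. By (i), this leads to a leaf that is not pruned by IP and whose LP has $X$ as a feasible point. That leaf is closed only when a solution at least as good as $X$ has been recorded.

(iii): At the root, $F=\emptyset$ is a representative. If the set $F$ of a node is a representative, then every ancestor contains this representative, and so passes the test of IP by (i). □

*Example 1.* Let $n=4$ and suppose that $G$ contains the transposition of 2 and 3. At the node $x_1=1$, $x_2=0$, we have $U=\{1,3,4\}$, of weight $1011$ in binary. The set $J=\{1,3\}$ has the image $\{1,2\}$, of weight $1100$. This is why S1 may set $x_3=0$. □

*Remark 2.* The proof never asks why a variable belongs to $Z$. Theorem 1 therefore remains true if further variables are set to 0 by tests that remove no optimal solution contained in the node. Section 4, in contrast, does use the way $Z$ was built. □

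## 3. Group representation and backtracking

Fix a node with $F=\{\beta_1<\dots<\beta_p\}$. Put $\beta_0=0$ and, if a free variable exists, $\beta_{p+1}=r$. Below, $k\ge1$ is any index for which $\beta_k$ is defined. Let $B_t=\{\beta_1,\dots,\beta_t\}$, and let $G_t$ be the subgroup of $G$ fixing each point of $B_t$.

We take as given a Schreier-Sims table $T$ whose base starts with $\beta_1,\beta_2,\dots$; see [6], [7] for its construction. Only its definition is needed. If $i\in orb(\beta_t,G_{t-1})$, then $T[\beta_t,i]$ is an element of $G_{t-1}$ sending $\beta_t$ to $i$. Otherwise the entry is empty.

The three procedures of [7] share the following recursion. It depends on $k$ and on a set $R\subseteq I^n$, and starts with $\pi$ the identity and $t=1$.

```
walk(π, t)

   Visit π at level t;
   If t < k then
      For each i ∈ π^{-1}(R) − B_{t−1} with T[β_t, i] ≠ ∅ do
         walk(π · T[β_t, i], t + 1);
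```

The next lemma is the standard property of such a search.

**Lemma 1.** *Let $1\le t\le k$. Every $\pi$ visited at level $t$ lies in $G$ and satisfies $\pi(B_{t-1})\subseteq R$. Conversely, every $g\in G$ with $g(B_{t-1})\subseteq R$ agrees on $B_{t-1}$ with some $\pi$ visited at level $t$.*

*Proof.* Both claims are clear for $t=1$, and we pass from $t$ to $t+1$. The product $\pi\cdot T[\beta_t,i]$ agrees with $\pi$ on $B_{t-1}$ and sends $\beta_t$ to $\pi(i)\in R$. This gives the first claim.

If $g(B_t)\subseteq R$, take $\pi$ at level $t$ agreeing with $g$ on $B_{t-1}$. Then $\pi^{-1}g\in G_{t-1}$, so $i=\pi^{-1}g(\beta_t)$ occurs in the loop. The product $\pi\cdot T[\beta_t,i]$ agrees with $g$ on $B_t$. □

## 4. Orbits, representatives, and separation

In this section, as in [7], the branch-and-cut uses MIB, performs a 0-setting at every node, and sets variables in no other way.

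**Proposition 1.** *Run the walk with $R=B_{k-1}$. Then $orb(\beta_k,stab(B_{k-1}))$ is the union of the sets $\pi(orb(\beta_k,G_{k-1}))$ over all $\pi$ visited at level $k$.*

*Proof.* By Lemma 1, $stab(B_{k-1})$ is the union of the cosets $\pi G_{k-1}$. □

With $k=p+1$, this is the orbit needed for S2, and also for S1 at the 0-son.

For $t\le p$, let $Z_t$ be the set $Z$ at the time of the branching on $\beta_t$. Let $Z_{p+1}$ be the current set $Z$, taken after S1 if that rule applies. When the walk visits $\pi$ at level $t$, let it *report* the set $\pi(B_{t-1}\cup i)$ for every $i\in Z_t\cap\pi^{-1}(R)$. Reported sets are subsets of $R$.

**Lemma 2.** *A set $J\subseteq R$ has an image $S\prec B_k$ if and only if it includes a reported set.*

*Proof.* Variables enter $Z_t$ when, for some $s\le t$, the set fixed to 1 is $B_{s-1}$ and the smallest free index $e$ is put to 0. This happens either by S2 or by a branching followed by S1. In both cases all of $orb(e,stab(B_{s-1}))$ ends up at 0, since this orbit misses $B_{s-1}$. Thus $Z_t$ is a union of sets of the form

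$$orb(e,stab(B_{s-1})),\qquad s\le t,\quad \beta_{s-1}<e<\beta_s. \tag{3}$$

In particular, $Z_t$ is invariant under $G_{t-1}$.

Suppose that $J$ includes a reported set $\pi(B_{t-1}\cup i)$, and let $i$ lie in the orbit (3). Then some image $S$ of $J$ includes $B_{s-1}\cup e$. Below $\beta_s$, the set $S$ is a proper superset of $B_k$, so $S\prec B_k$.

Conversely, let $g^{-1}(J)\prec B_k$, with first difference $d$, and choose $t\le k$ with $\beta_{t-1}<d<\beta_t$. Then $g(B_{t-1}\cup d)\subseteq J$. Also $d\in Z_t$, because $\beta_t$ was the smallest free index when $Z_t$ was recorded. Lemma 1 gives $\pi$ at level $t$ with $\pi^{-1}g\in G_{t-1}$. By invariance, $i=\pi^{-1}g(d)$ lies in $Z_t$. Hence $\pi(B_{t-1}\cup i)=g(B_{t-1}\cup d)$ is reported. □

**Proposition 2.** *The set $B_k$ is a representative if and only if the walk with $R=B_k$ reports nothing.*

*Proof.* Take $J=R=B_k$ in Lemma 2. □

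For separation, let $\bar x\in[0,1]^n$ and $H\subseteq I^n$. We may assume $p\ge1$, as IC gives no inequality otherwise. Call $J$ *violated* if $\sum_{j\in J}(1-\bar x_j)<1$. Run the walk with $R=H$ and $k=p$, omit every call in which $\pi(B_{t-1})$ is not violated, and output the violated sets that are reported.

**Proposition 3.** *Every output set gives an isomorphism inequality cutting off $\bar x$. Every subset of $H$ giving such an inequality includes an output set. In particular, all inclusion-minimal ones are output.*

*Proof.* Subsets of violated sets are violated. A set reported in a call, or in its descendants, includes the set $\pi(B_{t-1})$ of that call. So the omitted calls would report no violated set, and the output consists exactly of the violated reports of the full walk. Now apply Lemma 2. □

*Remark 3.* Propositions 1, 2 and 3 prove the correctness of `orbit_in_stabilizer`, `first_in_orbit` and `gen_iso_cuts` in [7]. There, `perm` is $\pi$, `ind` is $t$, `remain` is $\pi^{-1}(R)\setminus B_{t-1}$, and the test on `part_zero` is the test $i\in Z_t$. Skipping the recursive call for $i\in Z_t$ changes nothing: $Z_t$ is invariant under $G_{t-1}$ and misses $\beta_t$, so $T[\beta_t,i]$ is empty.

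Two lines of the printed pseudocode must be adjusted. The last line of `orb_in_stab` should use `loc_perm` in place of `perm`. In `iso_cuts`, the `return` after the test on `sum_x` should abandon only the current $i$. □

## 5. Application to other branching rules

The chain (2) uses little about $w$ beyond its monotonicity, so the enumeration tree itself can supply the weight. Comparing a node with those to its left is familiar from dominance detection [4] (see also the survey [8]), and an order on solutions induced by a branching tree is used in [2].

Allow branching on any free variable. Consider a node reached by branching on $i_1,\dots,i_m$, in this order, and let $F$ again be the set fixed to 1 by branching. Say that $S$ *overtakes* the node if $S$ and $F$ differ on this list and the first listed index where they differ lies in $S$. Consider the following rule.

- **(R)** If an image of $J$ overtakes the node, discard the supersets of $J$ in its subtree.

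For $J=F$ this is Ostrowski's isomorphism pruning [9], as stated in [3, Theorem 2]. If $x_i$ was fixed to 0 by branching and $j\in orb(i,stab(F))$, then $J=F\cup j$ has the image $F\cup i$, which overtakes the node. So R also includes orbital fixing [10], in the form of [3, Theorem 4].

**Proposition 4.** *A branch-and-cut for (1) that branches on arbitrary free variables, and exploits symmetry only through R, returns the optimal value.*

*Proof.* Consider the final tree, including its pruned leaves. Number the leaves so that, at every branching, those below the 1-son get larger numbers than those below the 0-son. Every set $S$ follows the branching decisions to a unique leaf. Let $w(S)$ now denote the number of that leaf.

If $S\subseteq T$, their paths can part only with $T$ taking the 1-son, so $w(S)\le w(T)$. If $S$ overtakes a node, then $w(S)>w(X)$ for every $X$ whose path passes through that node.

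Assume that (1) is feasible, and let $X$ be an optimal solution of maximum weight. If R discarded $X$ at a node on its path, we would have $w(g(X))\ge w(g(J))>w(X)$ for some $J\subseteq X$ and $g\in G$. This is impossible, as $g(X)$ is optimal. So $X$ is still feasible at its leaf, and we conclude as in Theorem 1(ii). □
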